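# On Exact LMI Conditions for Robust Stability and Performance of Interval Plants with Sensitivity Bounds Below 0 dB on Disjoint Bands

Claude

*Autonomous unpublished manuscript*

**Abstract.** Controller design for a plant with interval coefficients is commonly reduced to linear matrix inequalities (LMIs) by fixing a central polynomial. The resulting performance conditions can reject controllers that meet the specifications. This paper treats single-input single-output interval plants with bounds on the sensitivity and the complementary sensitivity over restricted frequency bands. For bounds below 0 dB on disjoint bands, a system of 82 LMIs is given, whatever the plant order and the size of the uncertainty. A controller is robustly stabilizing and meets both bounds if and only if it satisfies these LMIs after its numerator and denominator are multiplied by some Hurwitz polynomial, with slack variables of sufficient degree. The central polynomial can be taken as a power of $s+1$, so the solutions of all orders are the image of one convex cone. If some solution has margin $\epsilon$, the LMIs are feasible at order $O(\epsilon^{-2}\log\epsilon^{-1})$, with a constant depending on the problem data. Arbitrary bounds and overlapping bands are covered under a restriction on the relative uncertainty. It is also proved that the usual conditions can be infeasible at every order on a problem solved by a constant gain. Finally, for every sensitivity bound above 0 dB, some interval plant admits no continuous convex parameterization of its solutions.

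## I. Introduction

The coefficients of a plant model are often known only within tolerances, and one controller has to perform adequately for all their values. For a given controller this situation is well understood. The generalized Kharitonov theorem reduces robust stability of an interval plant to 32 segments of plants [3], and the same segments determine the worst-case sensitivity [4].

For synthesis, the basic tool is positive realness. Anderson et al. [5] showed that a stable polytope of polynomials can be made strictly positive real by one rational multiplier. Rantzer and Megretski [6] absorbed the multiplier into the controller and obtained a convex parameterization of all robustly stabilizing controllers. Their result extends to performance objectives that preserve a rank-one uncertainty structure. A sensitivity bound with an uncertain denominator does not have that structure, since the fictitious performance perturbation multiplies the uncertain coefficients. Fixing the multiplier as the inverse of a central polynomial gives LMIs for fixed-order design [7], [8]. Xu et al. [9] recently proved that a central polynomial of the closed-loop degree need not exist for a stable monic interval family of degree ten or more. An exact theory must therefore allow multipliers of higher degree.

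Performance is usually required only on certain bands, which the generalized KYP lemma [10] handles without weighting functions. On this basis, Ma, Zhu, Tomizuka and Lee [1] formulated robust stability and finite frequency sensitivity shaping of an interval plant as five LMIs, with no enumeration of vertices. The sequel [2] uses a common Lyapunov argument, again around a central polynomial supplied by the user. Karimi, Nicoletti and Zhu [11] gave a convex condition that becomes exact for a single plant as the controller order grows, and also applied it to families of plants. Iterative convex methods [12], [13] are local and start from an initial controller.

The conditions of [1] are stated as necessary and sufficient. However, the inequalities behind them are not necessary, as Section V shows, and neither a better central polynomial nor a higher order repairs this. The same holds for the inequality of [11] when it is imposed on the whole family. This leaves the question whether the problem of [1] has an exact convex description.

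This work answers the question for bounds below 0 dB on disjoint bands, a setting that includes the $-3$ dB design of [1]. The main idea is to align the multiplier, on the sensitivity band, with the controller numerator times the plant numerator value nearest to the origin. This alignment makes the performance constraint convex without loss, and it turns out to be compatible with the positive realness needed for stability. The outcome is an exact condition with a fixed number of LMIs (Theorem 3) and an a priori order bound (Theorem 4). Both also hold for arbitrary bounds and bands when the relative uncertainty is moderate. For a prescribed controller order, exactness refers to the union over all multipliers, and not to a single LMI problem.

Section II states the problem and two known lemmas. Section III constructs the multiplier, and Section IV derives the LMI conditions. Section V quantifies the conservatism of the earlier conditions and shows that the 0 dB limit on the sensitivity bound cannot be raised. Section VI concludes.

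**Notations:** $A^*$ is the conjugate transpose, $\operatorname{tr}$ the trace and $\otimes$ the Kronecker product. The symbols $\succ$ and $\succeq$ denote the order of Hermitian matrices, and $\|\cdot\|$ is the Euclidean norm of all entries. The unit circle is $\mathbb T$. For functions on $\mathbb T$, $\langle F\rangle$ is the mean and $J\ast F$ is the convolution with respect to $d\theta/2\pi$.

## II. Preliminaries

### A. Problem statement

Consider the plants

$$P(s)=\frac{b(s)}{a(s)}=\frac{b_1s^{n-1}+\cdots+b_n}{s^n+a_1s^{n-1}+\cdots+a_n},\tag{1}$$

whose coefficients vary independently in compact real intervals. The midpoints give the nominal polynomials $a^c$ and $b^c$.

A controller of order $m$ is $K=y/x$, where $x,y$ are real polynomials, $\deg y\le\deg x=m$, and $x$ has a positive leading coefficient. Put $S=ax/(ax+by)$ and $T=1-S$. The controller is called a *solution* if, for every plant, $ax+by$ is Hurwitz and

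$$|S(j\omega)|<\rho_s\quad(\omega\in\Omega_s),\qquad |T(j\omega)|<\rho_t\quad(\omega\in\Omega_t).\tag{2}$$

Common factors of $x$ and $y$ are allowed. In a solution they are Hurwitz, and cancelling them gives a solution of lower order.

### B. Frequency bands and normalization

Each band has the form $\{\omega:\omega_l\le|\omega|\le\omega_h\}$ with $0\le\omega_l<\omega_h\le\infty$, and an unbounded band contains $\infty$. The map $z=(1-s)/(1+s)$ sends the extended closed right half-plane onto the closed unit disc. Frequencies are identified with points $z=e^{j\theta}$ of $\mathbb T$, so the bands are compact.

A function on $\mathbb T$ is *symmetric* if $F(-\theta)=\overline{F(\theta)}$. Trigonometric polynomials $\sum_{|l|\le k}F_lz^l$ always have real coefficients here, and are thus symmetric.

For a monic Hurwitz central polynomial $d_c$ of degree $n+m$, define

$$v=[\alpha\ \ \beta]=\frac{[a\ \ b]}{(s+1)^n},\qquad \xi=\begin{bmatrix}X\\Y\end{bmatrix}=\frac{(s+1)^n}{d_c}\begin{bmatrix}x\\y\end{bmatrix}.\tag{3}$$

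Then $v\xi=(ax+by)/d_c$. For $d_c=(s+1)^{n+m}$, the pairs $x,y$ of degree at most $m$ correspond exactly to the real polynomial vectors $\xi$ of degree at most $m$ in $z$.

At each frequency the values of $\alpha$ and $\beta$ fill rectangles $\mathcal A$ and $\mathcal B$, possibly degenerate. The corners of each are given by four Kharitonov polynomials, in a cyclic order that does not depend on the frequency [4]. Let $\mathcal V$ be the 16 plants formed from these polynomials. Let $\mathcal E$ be the 32 pairs $(v,v')$ from $\mathcal V$ that agree in one entry and have consecutive Kharitonov polynomials in the other.

With $D_v=\operatorname{diag}\{\alpha,\beta\}$ and $i\in\{s,t\}$, set

$$\Pi_s=\begin{bmatrix}\rho_s^2-1&\rho_s^2\\\rho_s^2&\rho_s^2\end{bmatrix},\qquad \Pi_t=\begin{bmatrix}\rho_t^2&\rho_t^2\\\rho_t^2&\rho_t^2-1\end{bmatrix},$$

$$H_i(v,v')=\tfrac12\big(D_v^*\Pi_iD_{v'}+D_{v'}^*\Pi_iD_v\big),\qquad H_i(v)=H_i(v,v).$$

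Thus

$$\xi^*H_s(v)\xi=\rho_s^2|v\xi|^2-|\alpha X|^2,\qquad \xi^*H_t(v)\xi=\rho_t^2|v\xi|^2-|\beta Y|^2,\tag{4}$$

and (2) says that $\xi^*H_i(v)\xi>0$ on $\Omega_i$. We write $S=\alpha X/(v\xi)$ and $T=\beta Y/(v\xi)$ for any $\xi\in\mathbb C^2$ with $v\xi\ne0$.

### C. Two known lemmas

**Lemma 1** [10]. Let $G(s)=C(sI-A)^{-1}B+D$ be square, where $A$ has no imaginary eigenvalue. Put $\Phi=\begin{bmatrix}0&1\\1&0\end{bmatrix}$, and choose $\Psi$ according to the frequency range:

- $\Psi=\begin{bmatrix}-1&j\omega_c\\-j\omega_c&-\omega_l\omega_h\end{bmatrix}$ with $\omega_c=(\omega_l+\omega_h)/2$, for $\omega_l\le\omega\le\omega_h<\infty$;
- $\Psi=\operatorname{diag}\{1,-\omega_l^2\}$, for $0<\omega_l\le|\omega|\le\infty$;
- $\Psi=0$, for the whole extended axis.

Then $G(j\omega)+G(j\omega)^*\succ0$ on the range if and only if there are Hermitian matrices $P$ and $Q\succ0$ such that

$$\begin{bmatrix}A&B\\I&0\end{bmatrix}^*(\Phi\otimes P+\Psi\otimes Q)\begin{bmatrix}A&B\\I&0\end{bmatrix}\prec\begin{bmatrix}0&C^*\\C&D+D^*\end{bmatrix}.\tag{5}$$

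The next lemma is the segment reduction of [3], [4] at a single frequency. A proof is included for the form needed here.

**Lemma 2.** Fix a frequency, an index $i\in\{s,t\}$, and $\xi\in\mathbb C^2$ with $v\xi\neq0$ for every plant. If $\xi^*H_i(v)\xi>0$ on the 32 segments joining the pairs of $\mathcal E$, then this inequality holds for every plant.

**Proof of Lemma 2:** Take $i=s$; for $i=t$ exchange the two entries. Put $Z(\delta)=(1+\delta)X\mathcal A+Y\mathcal B$. If a plant violates the inequality, then $0\in Z(\delta)$ for $\delta=-v\xi/(\alpha X)$, and $|\delta|\le1/\rho_s$.

The sets $Z(\cdot)$ are convex and compact, they vary continuously, and $0\notin Z(0)$. Hence $0$ is a boundary point of $Z(\delta')$ for some $\delta'$ on the segment from $0$ to $\delta$. A boundary point of a sum of two convex polygons is the sum of a vertex of one and a point on an edge of the other. So some plant on the 32 segments has $v\xi=-\delta'\alpha X$. For that plant $\rho_s|v\xi|\le|\alpha X|$, a contradiction. ∎

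## III. Robust stability characterization via a phase-aligned multiplier

The phase of the multiplier on each band will be prescribed by a row vector that does not depend on the controller.

**Definition 1.** Let $r_s,r_t$ be $1\times2$ trigonometric polynomials and let $M>0$. They are *admissible references* if there are $\gamma>0$ and closed symmetric neighborhoods $U_i$ of $\Omega_i$ with the following properties.

- **(A1)** On $U_i$, $N_i(v):=Mr_i^*r_i-H_i(v)\succeq0$ for every plant.
- **(A2)** At each point of $U_i$, if $\xi\in\mathbb C^2$ satisfies $\xi^*H_i(v)\xi>0$ for every plant, then $\operatorname{Re}\big(v\xi/(r_i\xi)\big)\ge\gamma$ for every plant.
- **(A3)** Either $U_s\cap U_t=\emptyset$ or $r_s=r_t$.

The quotient in (A2) is defined, because (A1) gives $M|r_i\xi|^2\ge\xi^*H_i(v)\xi$.

**Theorem 1.** *Admissible references exist in each of the following cases.*

*(a) $\rho_s,\rho_t<1$, the bands are disjoint, $0\notin\mathcal B$ on $\Omega_s$, and $0\notin\mathcal A$ on $\Omega_t$.*

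*(b) The ratios $\phi=a^c/a$ and $\psi=b^c/b$ extend to jointly continuous functions of the plant and the frequency on a neighborhood of the bands, and for every plant*

$$\rho_s|\phi-\psi|<\operatorname{Re}\psi\ \text{ on }\Omega_s,\qquad \rho_t|\phi-\psi|<\operatorname{Re}\phi\ \text{ on }\Omega_t.\tag{6}$$

**Proof of Theorem 1:** (a) Choose disjoint $U_s,U_t$ on which the two nonvanishing conditions persist. Let $\beta_*$ be the point of $\mathcal B$ nearest to the origin. It is a continuous symmetric function of the frequency. By convexity of $\mathcal B$, every plant satisfies $\operatorname{Re}(\beta/\beta_*)\ge1$ on $U_s$.

Let $\Gamma$ be the maximum of $|\beta/\beta_*|/(1-\rho_s)$ over the plants and over $U_s$. By Fejér's theorem there is a trigonometric polynomial $g$ with

$$|\beta_*/g-1|\le1/(4\Gamma)\quad\text{on }U_s.\tag{7}$$

Take $r_s=[0\ \ g]$. Completing the square, as for the constant-magnitude circles of classical design, gives

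$$\xi^*H_s(v)\xi=\frac{\rho_s^2}{1-\rho_s^2}|\beta Y|^2-(1-\rho_s^2)\Big|\alpha X-\frac{\rho_s^2}{1-\rho_s^2}\beta Y\Big|^2.\tag{8}$$

So (A1) holds for $M\ge\rho_s^2(1-\rho_s^2)^{-1}\max|\beta/g|^2$.

Now let $\xi$ be as in (A2), so that $|1-T|<\rho_s<1$ for every plant. This implies $\operatorname{Re}(1/T)>1/2$ and $|T|>1-\rho_s$. Take any plant $v=[\alpha\ \ \beta]$. Since numerator and denominator vary independently, $v_*=[\alpha\ \ \beta_*]$ is also the value of a plant at this frequency. Let $T_*$ be its complementary sensitivity. Then

$$\frac{v\xi}{\beta_*Y}=\frac1{T_*}+\frac{\beta}{\beta_*}-1=\frac{\beta}{\beta_*T}.\tag{9}$$

The middle expression has real part greater than $1/2$, and the last has modulus at most $\Gamma$. By (7), multiplication by $\beta_*/g$ changes this number by at most $1/4$. Hence (A2) holds with $\gamma=1/4$.

The reference $r_t$ is built in the same way from the point of $\mathcal A$ nearest to the origin, with the two entries exchanged. Use the larger of the two values of $M$.

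(b) Take $r_s=r_t=v^c$, the nominal plant, and neighborhoods on which (6) persists. If $\xi^*H_i(v)\xi>0$, then

$$\frac{v^c\xi}{v\xi}=\psi+(\phi-\psi)S=\phi+(\psi-\phi)T.$$

By (6) and compactness, this number has real part at least some $\gamma'>0$ and modulus at most some $\Gamma'$. So (A2) holds with $\gamma=\gamma'/\Gamma'^2$. Moreover,

$$\xi^*H_i(v)\xi\le\rho_i^2|v\xi|^2\le(\rho_i/\gamma')^2|v^c\xi|^2.$$

The outer inequality is trivial when $\xi^*H_i(v)\xi\le0$, and (A1) follows. ∎

**Remark 1.** The nonvanishing conditions in (a) exclude no solvable problem: if one fails, some plant has $S=1$ at a point of $\Omega_s$ or $T=1$ at a point of $\Omega_t$. Case (b) allows bounds above 0 dB and overlapping bands. Condition (6) holds, for instance, if $|\phi-1|$ and $|\psi-1|$ are less than $1/(1+2\rho_i)$ on $\Omega_i$.

For the rest of Sections III and IV, admissible references are fixed. The letters $c,C$ denote positive constants that may change from line to line. They depend only on the plant family, the specifications and the data of Definition 1.

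Let $\Omega_i^\epsilon$ be the closed $\epsilon$-neighborhood of $\Omega_i$ in the angle $\theta$. Choose $\epsilon_0\le1/2$ such that $\Omega_i^{\epsilon_0}$ lies in the interior of $U_i$.

**Definition 2.** A solution $y_0/x_0$ of order $m_0$ has *margin* $\epsilon$ if $\xi_0=[x_0\ \ y_0]^T/(s+1)^{m_0}$ satisfies, for every plant,

$$|v\xi_0|\ge\epsilon\|\xi_0\|\ \text{ on }\mathbb T,\qquad \xi_0^*H_i(v)\xi_0\ge\epsilon\|\xi_0\|^2\ \text{ on }\Omega_i^\epsilon\quad(i=s,t).\tag{10}$$

By compactness, every solution has some positive margin, and then it has every smaller margin.

The next theorem follows the separation argument of [5], [6]. The additional conclusion is that the phase can be prescribed exactly on the bands.

**Theorem 2.** *Assume admissible references, and let $\xi_0$ represent a solution with margin $\epsilon\le\epsilon_0$. There is a function $h$, continuous and nonzero on the closed disc and analytic inside with real Taylor coefficients, such that $\xi=h\xi_0$ satisfies*

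$$\operatorname{Re}(v\xi)\ge c\epsilon\|\xi\|\ \text{ on }\mathbb T\text{ for every plant},\qquad r_i\xi\in(0,\infty)\ \text{ on }\Omega_i^\epsilon.\tag{11}$$

**Proof of Theorem 2:** Put $\hat\xi=\xi_0/\|\xi_0\|$. Choose open sets $O_i$ with $\Omega_i^\epsilon\subset O_i\subset U_i$ on which $\hat\xi^*H_i(v)\hat\xi\ge\epsilon/2$ for every plant. By (A1), $|r_i\hat\xi|^2\ge\epsilon/(2M)$ there. The function $\mu_i=|r_i\hat\xi|/(r_i\hat\xi)$ is smooth on $O_i$, and (A2) gives

$$\operatorname{Re}(\mu_iv\hat\xi)\ge\gamma|r_i\hat\xi|\ge c\epsilon.$$

Next take a frequency outside $\Omega_s^\epsilon\cup\Omega_t^\epsilon$. The values $v\hat\xi$ form a compact convex set at distance at least $\epsilon$ from the origin. Hence a constant $\mu$ of modulus one satisfies $\operatorname{Re}(\mu v\hat\xi)\ge\epsilon/2$ for every plant on an open arc around this frequency. The arc can be chosen to miss $\Omega_s^\epsilon\cup\Omega_t^\epsilon$.

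Combine these local choices by a smooth partition of unity. The result is a smooth function $\mu$ with

$$|\mu|\le1,\qquad \operatorname{Re}(\mu v\hat\xi)\ge c\epsilon\ \text{ on }\mathbb T,\qquad \mu=\mu_i\ \text{ on }\Omega_i^\epsilon,$$

where the last property uses (A3). Replacing $\mu(\theta)$ by $\frac12\big(\mu(\theta)+\overline{\mu(-\theta)}\big)$ keeps all three properties and makes $\mu$ symmetric.

By stability, $v\xi_0$ is analytic and nonzero on the closed disc, and it is positive at $\theta=0$. Since $\mu v\xi_0$ has positive real part, $\mu$ has winding number zero and $\mu(0)>0$. Therefore $\mu=|\mu|e^{j\varphi}$ with $\varphi$ smooth, periodic and odd. Write $\varphi=\sum_{l\ge1}\varphi_l\sin l\theta$, an absolutely convergent series, and put

$$h(z)=\exp\sum_{l\ge1}\varphi_lz^l.$$

On $\mathbb T$ we have $h/|h|=\mu/|\mu|$, which gives (11). ∎

## IV. Robust performance characterization with exact LMI conditions

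Fix $m$, $d_c$ and a slack degree $k$. The unknowns are:

- real polynomials $x,y$ of degree at most $m$;
- Hermitian-valued $2\times2$ trigonometric polynomials $W_s,W_t$ of degree at most $k$;
- real-valued trigonometric polynomials $\tau_{ie}$ of degree at most $k$, for $i\in\{s,t\}$ and $e\in\mathcal E$.

With $\xi$ as in (3), put

$$p_i=\operatorname{Re}(r_i\xi),\qquad q_i(v,v')=Mp_i-\operatorname{tr}\big[(Mr_i^*r_i-H_i(v,v'))W_i\big].$$

The design conditions are

$$\operatorname{Re}(v\xi)>0\quad\text{on }\mathbb T,\quad v\in\mathcal V,\tag{12}$$

$$\begin{bmatrix}W_i&\xi\\\xi^*&p_i\end{bmatrix}\succ0\quad\text{on }\Omega_i,\tag{13}$$

$$\begin{bmatrix}q_i(v,v)&q_i(v,v')-\tau_{ie}&0\\q_i(v,v')-\tau_{ie}&q_i(v',v')&0\\0&0&\tau_{ie}\end{bmatrix}\succ0\quad\text{on }\Omega_i,\quad e=(v,v')\in\mathcal E.\tag{14}$$

There are $16+2+64=82$ inequalities. By symmetry, it suffices to impose them for $\omega\ge0$.

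Each left side is Hermitian and is the frequency response of a proper rational matrix. That matrix has fixed poles off the imaginary axis and is linear in the unknown coefficients. It can therefore be written as $G+G^*$ with $(A,B)$ fixed and $(C,D)$ linear in the unknowns. By Lemma 1, conditions (12)–(14) are equivalent to 82 LMIs of the form (5). Their dimensions grow linearly with $n$, $m$, $k$ and the degree of the references.

**Theorem 3.** *Assume admissible references, as provided by Theorem 1.*

*(i) For any $m$, $k$ and $d_c$, every feasible point of (12)–(14) gives a solution $y/x$ of order $m$.*

*(ii) Let $y_0/x_0$ be any solution, of order $m_0$. For all sufficiently large $l$ and $k$ there is a Hurwitz polynomial $f$ of degree $l$ such that (12)–(14) are feasible with*

$$x=fx_0,\qquad y=fy_0,\qquad m=m_0+l,\qquad d_c=(s+1)^{n+m}.$$

**Proof of Theorem 3:** The function $q_i$ is symmetric in its two arguments and real affine in each. On the segment $v_\lambda=(1-\lambda)v+\lambda v'$, $0\le\lambda\le1$, this gives

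$$q_i(v_\lambda,v_\lambda)=(1-\lambda)^2q_i(v,v)+2\lambda(1-\lambda)q_i(v,v')+\lambda^2q_i(v',v').\tag{15}$$

*Sufficiency.* At each frequency, the value of any plant is a convex combination of the values of $\mathcal V$. So (12) holds for every plant. The function $v\xi=(ax+by)/d_c$ is analytic on the closed disc, and by the minimum principle its real part is positive there. At $s=\infty$ this says that the coefficient of $s^m$ in $x$ is positive. At the other points it says that $ax+by$ is Hurwitz.

On $\Omega_i$, (14) and (15) give $q_i(v,v)>0$ for every $v$ on the 32 segments. From (13), $p_i>0$ and $W_i\succ\xi\xi^*/p_i$. Since $N_i(v)\succeq0$,

$$0<q_i(v,v)\le Mp_i-\frac{\xi^*N_i(v)\xi}{p_i}=\frac{\xi^*H_i(v)\xi-M\big(\operatorname{Im}(r_i\xi)\big)^2}{p_i}.\tag{16}$$

Thus $\xi^*H_i(v)\xi>0$ on the segments. Lemma 2 extends this to every plant, which proves (2).

*Necessity.* Let $\epsilon\le\epsilon_0$ be a margin of the solution. Take $\xi=h\xi_0$ from Theorem 2 and put $w=\|\xi\|$. We first satisfy the inequalities with functions that need not be polynomials, and record estimates for later use.

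On $\Omega_i^\epsilon$ we have $p_i=r_i\xi>0$. By (A1) and (10), $\epsilon w^2/M\le p_i^2\le Cw^2$. With $\nu=w^2/p_i$, it follows that

$$cw\le\nu\le C\epsilon^{-1/2}w,\qquad p_i\ge\epsilon\nu/M.$$

Choose a constant $c_0>0$ with $c_0\operatorname{tr}N_i(v)\le1/2$ on $U_i$ for every plant. On $\Omega_i^\epsilon$ define

$$\sigma=c_0\epsilon\nu,\qquad \kappa=\frac{\epsilon\nu}2,\qquad W_i=\frac{\xi\xi^*}{p_i}+\sigma I,\qquad \tau_{ie}=\max\{q_i(v,v'),\kappa\}.$$

Set $W_i=0$ and $\tau_{ie}=0$ elsewhere.

The matrix in (13) has Schur complement $\sigma I$, so it is positive definite. Its inverse has trace

$$\frac2\sigma+\frac1{p_i}+\frac{\nu}{p_i\sigma}\le\frac{C}{\epsilon^2\nu}.$$

Hence that matrix is at least $c\epsilon^2\nu I$.

For every plant,

$$q_i(v,v)=\frac{\xi^*H_i(v)\xi}{p_i}-\sigma\operatorname{tr}N_i(v)\ge\kappa.$$

Subtracting $\kappa$ from (15) thus gives a quadratic that is nonnegative on $[0,1]$, and so

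$$q_i(v,v')-\kappa\ge-\sqrt{(q_i(v,v)-\kappa)(q_i(v',v')-\kappa)}.$$

The off-diagonal entry in (14) equals $\min\{0,q_i(v,v')-\kappa\}$. Therefore the matrix in (14) is at least $\kappa I$.

To collect these estimates, put $\Omega_0=\mathbb T$, $u_0=\xi$, and $u_i=(\xi,W_i,(\tau_{ie})_e)$ for $i=s,t$. Let $\mathcal L_i(\theta)[u_i]$ be the block diagonal matrix of all left sides belonging to the index $i$, where (12) belongs to $i=0$. The map $\mathcal L_i(\theta)$ is real linear in $u_i$ and Lipschitz in $\theta$. For $i\in\{0,s,t\}$ we have shown

$$\mathcal L_i(\theta)[u_i(\theta)]\succeq c\epsilon^2\|u_i(\theta)\|I\ \text{ on }\Omega_i^\epsilon,\qquad w\le\|u_i\|\le C\epsilon^{-1}w\ \text{ on }\mathbb T.\tag{17}$$

Finally, replace $h$ by its Fejér mean of degree $l$, and replace $W_i,\tau_{ie}$ by their Fejér means of degree $k$. The means of $h$ converge uniformly on $\mathbb T$. The slack functions are bounded, symmetric, and continuous near $\Omega_i$, so their means have real coefficients and converge uniformly on $\Omega_i$. By (17), conditions (12)–(14) hold for all large $l$ and $k$.

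The Fejér mean of $h$ is a real polynomial in $z$, so it equals $f/(s+1)^l$ with $\deg f\le l$. By part (i), $fx_0$ has degree $m$ and $f(ax_0+by_0)$ is Hurwitz. Hence $f$ is Hurwitz of degree $l$. ∎

For $d_c=(s+1)^{n+m}$, the feasible vectors $\xi$ form convex cones that increase with $m$ and $k$. Their union is a convex cone, and by Theorem 3 the map $\xi\mapsto Y/X$ sends it onto the set of all solutions. The next theorem bounds how far $m$ and $k$ must be raised.

**Theorem 4.** *Assume admissible references. There is a constant $C$, depending only on the plant family, the specifications and the references, with the following property. If some solution of any order has margin $\epsilon\le1/2$, then (12)–(14) with $d_c=(s+1)^{n+m}$ are feasible for all*

$$m,\,k\ \ge\ C\epsilon^{-2}\log(1/\epsilon).$$

**Proof of Theorem 4:** After enlarging $C$ we may assume $\epsilon\le\epsilon_0$. We smooth the functions in (17) with a kernel of Jackson type.

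First, fix a plant and put $F=v\xi$. By (11), $c\epsilon w\le\operatorname{Re}F\le|F|\le Cw$ on $\mathbb T$, so $\operatorname{Re}(1/F)\ge c\epsilon/w$. Both $F$ and $1/F$ are analytic in the disc, continuous on its closure, and real at $z=0$. The mean value property gives $\langle\operatorname{Re}F\rangle\langle\operatorname{Re}(1/F)\rangle=1$, and hence

$$\langle w\rangle\langle1/w\rangle\le C\epsilon^{-2}.\tag{18}$$

Next, take $\eta=c\epsilon^2\le\epsilon$ with $c$ small. By (17) and the Lipschitz property, for $\theta\in\Omega_i$,

$$\mathcal L_i(\theta)[u_i(\theta')]\succeq\begin{cases}c\epsilon^2w(\theta')I,&|\theta-\theta'|\le\eta,\\-C\epsilon^{-1}w(\theta')I,&\text{otherwise.}\end{cases}\tag{19}$$

Let $n_1=\lceil2\pi/\eta\rceil$, let $n_2$ be a positive integer, and define

$$J(\theta)=J_0\left(\frac{\sin(n_1\theta/2)}{n_1\sin(\theta/2)}\right)^{2n_2},\qquad\langle J\rangle=1.$$

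This is an even nonnegative trigonometric polynomial of degree $d=(n_1-1)n_2$. Its Fourier coefficients have modulus at most one, so $J\le J_0\le2d+1$. For $\eta\le|\theta|\le\pi$ the fraction has modulus at most $1/2$, so $J\le J_04^{-n_2}$ there.

Integrating (19) against $J(\theta-\theta')$ gives, on $\Omega_i$,

$$\mathcal L_i(\theta)[(J\ast u_i)(\theta)]\succeq\Big(c\epsilon^2(J\ast w)(\theta)-C\epsilon^{-1}J_04^{-n_2}\langle w\rangle\Big)I.\tag{20}$$

By the Cauchy–Schwarz inequality and (18),

$$J\ast w\ge\frac1{J\ast(1/w)}\ge\frac1{J_0\langle1/w\rangle}\ge\frac{c\epsilon^2\langle w\rangle}{J_0}.$$

The right side of (20) is therefore positive once $4^{n_2}>C\epsilon^{-5}J_0^2$. Since $J_0\le C\epsilon^{-2}n_2$, this holds for $n_2=\lceil C\log(1/\epsilon)\rceil$, and then $d\le C\epsilon^{-2}\log(1/\epsilon)$.

The vector $J\ast\xi$ is a real polynomial in $z$ of degree at most $d$, because $\xi$ is analytic and symmetric. The smoothed slack functions are trigonometric polynomials of the required type and of degree at most $d$. Together they satisfy (12)–(14) for all $m,k\ge d$. ∎

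**Remark 2.** For a design of prescribed order $m_0$, fix $f$ and substitute $x=fx_0$, $y=fy_0$. The conditions remain LMIs in $x_0,y_0$, and linear constraints such as a PID structure can be added. By Theorem 3, the union of the feasible sets over $f$ and $k$ is exactly the set of solutions of that order and structure.

**Remark 3.** If the order is free, neither a central polynomial nor an initial controller has to be guessed. Raising $m=k$ produces a solution after finitely many steps whenever one exists. Infeasibility at the order in Theorem 4 proves that no controller of any order has margin $\epsilon$.

## V. Comparison and illustrative examples

### A. The design problem of [1]

The example in [1] has nominal plant $(8s+4)/(s^2+3s-10)$ with deviations of $\pm20\%$. Both bounds are $-3$ dB, and the bands are $[0.01,0.1]$ and $[20,100]$ rad/s.

Here $|a/a^c-1|\le0.2$ and $|b/b^c-1|\le0.2$ at all finite frequencies. One may take

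$$r_s=[0\ \ \beta^c],\qquad r_t=[\alpha^c\ \ 0],\qquad M=3/2.$$

Indeed, (8) gives (A1) because $1.2^2\rho_i^2/(1-\rho_i^2)<3/2$. The first equality in (9), with $\beta^c$ in place of $\beta_*$, gives (A2) with $\gamma=0.3$, and the same argument applies to $r_t$. Theorem 3 thus describes every solution of this problem.

### B. Conservatism of the usual conditions

The usual convex conditions require, for every plant,

$$\operatorname{Re}(v\xi)>0\text{ on }\mathbb T,\qquad|\alpha X|<\rho_s'\operatorname{Re}(v\xi)\text{ on }\Omega_s,\qquad|\beta Y|<\rho_t'\operatorname{Re}(v\xi)\text{ on }\Omega_t,\tag{21}$$

with $\rho_i'=\rho_i$. This is the inequality of [11] imposed on the whole family.

The LMIs of [1] are derived from $\operatorname{Re}(v\xi)>0$, from the pair $|1-v\xi|<\delta_s$ and $|\alpha X|<(1-\delta_s)\rho_s$ on $\Omega_s$, and from the analogous pair on $\Omega_t$. These inequalities imply (21) with $\rho_i'=\rho_i$.

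**Theorem 5.**

*(i) In case (a) of Theorem 1, every solution satisfies (21) with $\rho_i'=\rho_i/\sqrt{1-\rho_i^2}$, after multiplication of $x,y$ by a suitable Hurwitz polynomial and with $d_c=(s+1)^{n+m}$.*

*(ii) Let $0<\rho_s<1$ and $0<\rho_s'<\rho_s/\sqrt{1-\rho_s^2}$. There is a second-order problem in case (a), solved by a constant gain, for which (21) with $\rho_t'=\rho_t$ is infeasible for every order and every central polynomial. No representation of that gain satisfies (21) for any $\rho_t'$.*

**Proof of Theorem 5:** (i) Fix the solution. At a frequency in $\Omega_s$, scale $\xi_0$ to a unit vector $\xi$ with $\beta_*Y>0$, and use the notation of (9). We have $v_*\xi=\beta_*Y/T_*$, and $|1-T_*|<\rho_s$ gives $|\arg T_*|<\arcsin\rho_s$. Hence

$$\operatorname{Re}(v\xi)\ge\operatorname{Re}(v_*\xi)>\sqrt{1-\rho_s^2}\,|v_*\xi|>\frac{\sqrt{1-\rho_s^2}}{\rho_s}|\alpha X|.$$

By compactness, the outer inequality persists under the scaling $gY>0$ when $g$ is uniformly close enough to $\beta_*$. Choose such a $g$ that also satisfies (7), and argue likewise on $\Omega_t$. For these references the vector $h\xi_0$ of Theorem 2 satisfies (21). A Fejér mean of $h$ then gives the required polynomial, as in Theorem 3.

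(ii) Choose $G,L>0$ and $\rho_t<1$ such that

$$\frac{1+L^2}{(1+G)^2+L^2}<\rho_s^2,\qquad\frac{\rho_s'}{\sqrt{1+L^2}}<1-\rho_t<\frac1{1+G}.\tag{22}$$

This is possible: fix $L/(1+G)$ strictly between $\rho_s'$ and $\rho_s/\sqrt{1-\rho_s^2}$, and take $G$ large. With $\omega_0>L$, consider

$$P(s)=\frac{s}{s^2+a_1s+a_2},\qquad|a_1-1|\le\delta,\qquad|a_2-\omega_0^2|\le L\omega_0.$$

Let the positive halves of $\Omega_s$ and $\Omega_t$ be $[\omega_0-\Delta,\omega_0-\eta]$ and $[\omega_0+\eta,\omega_0+\Delta]$, where $0<\eta<\Delta<\omega_0$.

At $\omega_0$ we have $1/P=a_1+j\lambda$ with $|\lambda|\le L$. By (22) and continuity, for small $\delta,\Delta>0$ the gain $K=G$ meets both bounds on all of $[\omega_0-\Delta,\omega_0+\Delta]$. Its closed-loop polynomial $s^2+(a_1+G)s+a_2$ is Hurwitz. So this gain is a solution for every $\eta$, and the problem is in case (a).

Suppose that some controller satisfies (21), and let $S_0$ be its nominal sensitivity. Averaging the second inequality of (21) over $a^\pm=a^c\pm L\omega_0$ gives

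$$|S_0|<\frac{2\rho_s'|a^c|}{|a^+|+|a^-|}\quad\text{on }\Omega_s.$$

At $\omega_0$ the right side equals $\rho_s'/\sqrt{1+L^2}$. After reducing $\Delta$ we therefore have

$$\operatorname{Re}S_0\le c_1<1-\rho_t\quad\text{on }\Omega_s,\tag{23}$$

where $c_1$ and $\Delta$ depend neither on $\eta$ nor on the controller. The gain $G$ has $|1-S_0|<\rho_t$ on $\Omega_s$, so it violates (23). This proves the last assertion.

Now let $\rho_t'=\rho_t$, so that $\operatorname{Re}S_0>1-\rho_t$ on $\Omega_t$. In the rest of the proof, $C$ is independent of $\eta$ and of the controller.

Robust stability gives $1+(a-a^c)S_0/a^c\ne0$ on the imaginary axis. The values of $a-a^c$ at $j\omega$ contain the disc of radius $\min\{L\omega_0,\delta|\omega|\}$ about the origin. Hence

$$|S_0(j\omega)|\le C(1+|\omega|)^3/|\omega|.$$

Let $\Theta$ be the complex multiple of $s/(s+1)^4$ with $\Theta(j\omega_0)=1$. Then $|\Theta S_0|\le C/(1+|\omega|)$ on the axis. Put $\zeta=\omega-\omega_0$. The factor $1/(\zeta-j\eta)$ has its pole at $s=j\omega_0-\eta$, so Cauchy's theorem in the right half-plane gives

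$$\int_{-\infty}^{\infty}\Theta(j\omega)S_0(j\omega)\,\frac{\zeta+j\eta}{\zeta^2+\eta^2}\,d\omega=0.$$

The range $|\zeta|>\Delta$ contributes at most $C$ in modulus. On $|\zeta|\le\Delta$ we have $|S_0|\le C$ and $|\Theta-1|\le C|\zeta|$. There we may replace $\Theta$ by $1$, drop the term $j\eta/(\zeta^2+\eta^2)$, and delete the range $|\zeta|<\eta$, each with an error of at most $C$. What remains is

$$\left|\int_\eta^\Delta\big(S_0(j\omega_0+j\zeta)-S_0(j\omega_0-j\zeta)\big)\frac{\zeta\,d\zeta}{\zeta^2+\eta^2}\right|\le C.$$

By (23), the real part of this integral is at least

$$\frac{1-\rho_t-c_1}{2}\log\frac{\Delta^2+\eta^2}{2\eta^2}.$$

For small $\eta$ this is a contradiction. ∎

The values $G=2$ and $L=2.4$ satisfy (22) with $\rho_s=\rho_s'=\rho_t=10^{-3/20}$, that is, at $-3$ dB. For the resulting problem, the inequalities of [1] fail for every order, central polynomial and choice of $\delta_s,\delta_t$. Conditions (12)–(14) are feasible at a finite order by Theorem 3.

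### C. Bounds above 0 dB

A disconnected solution set is a standard obstruction to convex reformulation; see [14] for a recent account. In the next example the obstruction persists when controllers of all orders are allowed.

**Theorem 6.** *For every $\rho_s>1$ and $\rho_t>0$ there are a third-order interval plant and disjoint bands with the following property. The solution set is nonempty, and it is not the image of a convex set under any map for which $K(j)\in\mathbb C\cup\{\infty\}$ is continuous along segments.*

**Proof of Theorem 6:** Put $\delta=1/(6\rho_s)$, $\Omega_s=\{|\omega|\le2\}$, and

$$P(s)=\frac{s^2+\delta s+b_3}{s^3+2\delta s^2+a_2s+\delta},\qquad a_2,b_3\in[2/3,4/3].$$

All numerators and denominators are Hurwitz. The controller $K=0$ is therefore a solution, since it gives $S=1$ and $T=0$.

For a large constant $G$, the polynomial

$$a+Gb=s^3+(2\delta+G)s^2+(a_2+G\delta)s+\delta+Gb_3$$

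is Hurwitz for every plant, and $|S|<\rho_s$ on $\Omega_s$. Fix such a $G>1$. Take $\Omega_t=\{|\omega|\ge\omega_l\}$ with $\omega_l>2$ so large that $|T|<\rho_t$ there. Then $K=G$ is also a solution.

For $a_2=1+\lambda$ and $b_3=1-\lambda$ with $|\lambda|\le1/3$,

$$P(j)=-j\,\frac{\delta+j\lambda}{\delta-j\lambda}.$$

These values cover the unit circle except for an arc of half-length $2\arctan(3\delta)\le1/\rho_s$. If $|K(j)|=1$, some plant consequently has $|1+P(j)K(j)|\le1/\rho_s$, and $K$ is not a solution.

Suppose a parameterization as in the statement existed. Along the segment joining parameters of $K=0$ and $K=G$, the modulus $|K(j)|$ would take the value $1$, which is impossible. ∎

**Remark 4.** By compactness, a solution for a bound equal to $1$ is also a solution for some smaller bound. On disjoint bands, the solution set at exactly 0 dB is therefore an increasing union of sets described by Theorem 3.

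## VI. Conclusion

For interval plants with sensitivity bounds below 0 dB on disjoint bands, all controllers achieving robust stability and performance have been described by 82 LMIs of increasing dimension. The same description holds for arbitrary bounds and bands under the relative uncertainty condition of Theorem 1(b). The order needed for feasibility is bounded in terms of the margin and the problem data. In the first setting, the usual conditions certify a bound $\rho$ at the level $\rho/\sqrt{1-\rho^2}$, which cannot be lowered for the sensitivity bound, and they can fail at every order. For sensitivity bounds above 0 dB, no continuous convex parameterization exists in general. Overlapping bands with large uncertainty, and the search for a solution of least order, are not settled here.
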